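# A Short Proof of the PAC-Bayesian Bounds for Utility-Based Binary Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the training sample bounds and oracle inequality of Pellatt and Sun for binary decision rules with asymmetric, covariate-dependent payoffs. The inequality $x\le e^{x-1}$ is used twice. On the parameter space it gives the usual change of measure. On the sample space it gives the differential inequality $M''(t)-tM'(t)\le 1$ for the moment generating function of the standardized loss. Integrating this replaces the customary sub-Gaussian lemma, along with its auxiliary estimate and its case distinction. All original assumptions and conclusions are retained, and the constant for unbounded payoffs is improved.

JEL Classification: C14, C44, C53

Keywords: binary decision, Gibbs posterior, oracle inequality, PAC-Bayes, sub-Gaussian loss

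## 1 Introduction

A lender who approves a bad loan and a lender who rejects a good one rarely lose the same amount, and both amounts depend on the borrower. Elliott and Lieli (2013) therefore estimate binary decision rules by maximizing empirical utility. Pellatt and Sun (n.d.), henceforth PS, aggregate such rules under a data-dependent distribution. Their main result, Theorem 7, bounds the resulting risk for all distributions at once, under either sub-Gaussian or bounded payoffs. They derive it from a general bound (their Theorem 5) and use it to obtain an oracle inequality (their Theorem 8). We prove all three.

The argument in PS imports three results: Hoeffding's lemma, a convex comparison lemma of Maurer (2004), and a sub-Gaussian moment bound from Vershynin (2018). Part of it can already be shortened by known means. Following Zhang (2006) and Catoni (2007), van Erven (2014) proves one inequality in terms of the exact cumulant generating function of the loss and estimates that function afterwards. For bounded losses, both of the required estimates appear in the original argument of Hoeffding (1963). We follow this route. Alquier (2024) surveys the wider literature.

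What remains is the estimate for unbounded payoffs. One must show that $EZ=0$ and $Ee^{Z^2}\le e$ imply $Ee^{tZ}\le e^{ct^2}$ for all $t$, and PS need $c\le1$. The standard proof treats small and large $|t|$ separately and relies on an auxiliary inequality such as $e^x\le x+e^{x^2}$. In this way Vershynin (2018, Proposition 2.5.2) obtains $c=1$, and Lan et al. (2012) obtain $c=3/4$; see also Li (2024). The optimal value $c=1/2$ follows from a stronger theorem of Leskelä and Zhukov (2025), whose proof reduces the problem to two-point distributions by compactness, extreme points, and Lagrange multipliers.

Our contribution is to show that this step follows from the same inequality as the change of measure. Setting $x=v-\log u$ in $x\le e^{x-1}$ and multiplying by $u$ gives Young's inequality

$$u\,(v-\log u)\le e^{v-1},\qquad u\ge0,\ v\in\mathbb R, \tag{1}$$

where $0\log0=0$. When $u$ is a posterior density, (1) is the change of measure. When $u=e^{tZ}$ and $v=Z^2$, it says that $M(t)=Ee^{tZ}$ satisfies $M''-tM'\le1$, and two integrations give $c=1/2$. We have not found this derivation in the literature.

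Some related ideas are well known. Integrating a differential inequality for a moment generating function is the pattern of Herbst's argument (Boucheron et al., 2013). Marchal and Arbel (2017) use a second-order differential equation to study the Beta distribution. Bolley and Villani (2005) apply Young's inequality to a square when proving weighted Pinsker inequalities.

Section 2 sets out the framework. Section 3 states the results and compares the proof with earlier ones, and Section 4 concludes. The appendix contains all proofs. They use only calculus, Tonelli's theorem, and the inequalities of Markov and Jensen.

## 2 Forecasting Framework

### 2.1 Model

After observing $X\in\mathcal X\subset\mathbb R^d$, the decision maker takes an action $a\in\{-1,1\}$. An outcome $Y\in\{-1,1\}$ is then realized, and she receives $U(a,Y,X)$. The cost of a wrong action is

$$\psi(x,y)=U(y,y,x)-U(-y,y,x).$$

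For a family of rules $\{a(\cdot,\theta):\theta\in\Theta\}$, the loss, risk, and empirical risk are

$$\ell(\theta,y,x)=\psi(x,y)1\{y\ne a(x,\theta)\},\qquad R(\theta)=E\ell(\theta,Y,X),\qquad R_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,Y_i,X_i).$$

The following assumptions are those of PS and are in force throughout.

**Assumption 1** *Each $U(a,y,\cdot)$ is Borel measurable, and $\psi>0$.*

**Assumption 2** *The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. For some $K_\psi>0$,*

$$E\exp\{\tau^2\psi(X,Y)^2\}\le\exp\{K_\psi^2\tau^2\}\quad\text{whenever }|\tau|\le1/K_\psi.$$

**Assumption 3** *$\Theta$ carries a countably generated $\sigma$-algebra, and $(\theta,x)\mapsto a(x,\theta)$ is jointly measurable.*

**Assumption 4** *The prior $\pi$ is a nonrandom probability measure on $\Theta$.*

Let $\mu_\psi=E\psi(X,Y)$. Then $0\le R\le\mu_\psi$ and $0\le R_n\le n^{-1}\sum_i\psi(X_i,Y_i)$, so both risks are bounded in $\theta$ for each sample. Some results also require

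$$U_{\max}=\sup_{a,y,x}|U(a,y,x)|<\infty, \tag{2}$$

in which case $0\le\ell\le2U_{\max}$.

### 2.2 PAC-Bayesian Framework

Write $\rho[h]=\int_\Theta h\,d\rho$. Thus $\rho[R]$ is the Gibbs risk, the risk of acting on a parameter drawn from $\rho$. Let $\mathcal P_\pi(\Theta)$ be the set of probability measures $\rho$ having a density $g$ with respect to $\pi$, and let $D_{\rm KL}(\rho,\pi)=\pi[g\log g]$. The first lemma is the classical change of measure; see, for example, Catoni (2007) or Alquier (2024).

**Lemma 1** *Let $W$ be a real-valued measurable function of $\theta$ and the sample, bounded below in $\theta$ for each sample.*

*(a) Whenever $\pi[e^W]\le1$, we have $\rho[W]\le D_{\rm KL}(\rho,\pi)$ for all $\rho\in\mathcal P_\pi(\Theta)$.*

*(b) If $\pi[Ee^W]\le1$ and $\epsilon\in(0,1]$, then on an event of probability at least $1-\epsilon$,*

$$\rho[W]\le D_{\rm KL}(\rho,\pi)+\log\frac1\epsilon\quad\text{for all }\rho\in\mathcal P_\pi(\Theta).$$

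For $\lambda>0$, the Gibbs posterior $\hat\rho_\lambda$ has density $e^{-\lambda R_n}/\pi[e^{-\lambda R_n}]$ with respect to $\pi$.

## 3 PAC-Bayesian Analysis Under Utility-Based Loss

### 3.1 Bounds and Oracle Inequalities

Fix $\lambda>0$ and $\epsilon\in(0,1]$, and abbreviate

$$C_\epsilon(\rho)=\frac1\lambda\left[D_{\rm KL}(\rho,\pi)+\log\frac1\epsilon\right].$$

We first record the general bound, with its convexity condition stated in the form in which PS use it. The later results do not depend on it.

**Theorem 2 (PS, Theorem 5)** *Let $D:\mathbb R_+^2\to\mathbb R$ be measurable, and convex on a convex set containing all values of $(R,R_n)$. Suppose that $\pi[E\exp\{\lambda D(R,R_n)\}]\le\exp f(\lambda,n)$. Then, with probability at least $1-\epsilon$,*

$$D(\rho[R],\rho[R_n])\le\frac{f(\lambda,n)}\lambda+C_\epsilon(\rho)\quad\text{for all }\rho\in\mathcal P_\pi(\Theta).$$

The proof of the next lemma is the new step.

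**Lemma 3** *If $EZ=0$ and $Ee^{Z^2}\le e$, then $Ee^{tZ}\le e^{t^2/2}$ for all $t\in\mathbb R$.*

A symmetric random sign shows that $1/2$ cannot be reduced. To apply the lemma to the loss, define

$$\Lambda_t(\theta)=\log E\exp\{t\,\ell(\theta,Y,X)\}.$$

**Lemma 4** *Let $t\in\mathbb R$ and $\theta\in\Theta$.*

*(a) We have $\Lambda_t(\theta)\le tR(\theta)+(K_\psi^2+\mu_\psi^2)\,t^2/2$.*

*(b) Under (2), let*

$$G(t,r)=\log\left\{1+\frac r{2U_{\max}}\left(e^{2U_{\max}t}-1\right)\right\},\qquad 0\le r\le2U_{\max}.$$

*Then $\Lambda_t(\theta)\le G(t,R(\theta))$ and $G(t,r)\le tr+U_{\max}^2t^2/2$.*

Under (2), PS use the following form of the transform of Catoni (2007):

$$\mathcal F(r)=-\frac n\lambda\log\left\{1-\frac r{2U_{\max}}\left(1-e^{-2U_{\max}\lambda/n}\right)\right\},\qquad \mathcal F^{-1}(y)=2U_{\max}\frac{1-e^{-\lambda y/n}}{1-e^{-2U_{\max}\lambda/n}}.$$

The function $\mathcal F$ is convex and equals $-(n/\lambda)G(-\lambda/n,\cdot)$ on $[0,2U_{\max}]$. Its inverse is increasing on $\mathbb R$, and $\mathcal F^{-1}(\infty)$ is understood as a limit.

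**Theorem 5 (Main theorem; PS, Theorem 7)** *Let $\sigma^2=K_\psi^2+\mu_\psi^2$. Under (2), one may instead take $\sigma^2=U_{\max}^2$. For each $s\in\{-1,1\}$ there is an event $\mathcal E_s(\epsilon)$ of probability at least $1-\epsilon$ such that the following hold for all $\rho\in\mathcal P_\pi(\Theta)$ simultaneously.*

*(a) On $\mathcal E_s(\epsilon)$,*

$$s\,\rho[R-R_n]\le\frac{\lambda\sigma^2}{2n}+C_\epsilon(\rho).$$

*(b) Under (2), on $\mathcal E_1(\epsilon)$,*

$$\rho[R]\le\mathcal F^{-1}\big(\rho[R_n]+C_\epsilon(\rho)\big).$$

*(c) Under (2), on $\mathcal E_1(\epsilon)$,*

$$\rho[R]\le\min\left\{\rho[R_n]+\frac{\lambda U_{\max}^2}{2n}+C_\epsilon(\rho),\ \ \mathcal F^{-1}\big(\rho[R_n]+C_\epsilon(\rho)\big)\right\}.$$

For sub-Gaussian payoffs, PS state (a) with $\lambda(K_\psi^2+\mu_\psi^2)/n$, which is twice the term above. The bounds involving $U_{\max}$ are identical to theirs. The same comparison applies to the next result.

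**Theorem 6 (PS, Theorem 8)** *With $\sigma^2$ as in Theorem 5, each of the following has probability at least $1-\epsilon$.*

*(a)* $\displaystyle \hat\rho_\lambda[R]\le\hat\rho_\lambda[R_n]+\frac{\lambda\sigma^2}{2n}+C_\epsilon(\hat\rho_\lambda).$

*(b)* $\displaystyle \big|\hat\rho_\lambda[R-R_n]\big|\le\frac{\lambda\sigma^2}{2n}+C_{\epsilon/2}(\hat\rho_\lambda).$

*(c)* $\displaystyle \hat\rho_\lambda[R]\le\min_{\rho\in\mathcal P_\pi(\Theta)}\left\{\rho[R]+\frac2\lambda D_{\rm KL}(\rho,\pi)\right\}+\frac{\lambda\sigma^2}n+\frac2\lambda\log\frac2\epsilon.$

*(d) Under (2), the inequality in Theorem 5(c) with $\rho=\hat\rho_\lambda$.*

Two further observations come at little cost. Neither is needed for the theorems.

**Remark 1** *Theorems 5 and 6 also hold with $\sigma^2=K_\psi^2$, so $\mu_\psi$ can be dropped.*

**Remark 2** *The second term in the minimum in Theorem 5(c) never exceeds the first. Part (c) is therefore equivalent to part (b).*

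### 3.2 Comparison with Earlier Proofs

The shortest earlier proof that we can assemble from the literature combines van Erven (2014, Lemma 6), Hoeffding (1963), and Vershynin (2018). The table compares it with PS and with the present proof.

| Step | PS | Shortest earlier route | This paper |
|---|---|---|---|
| Uniformity in $\rho$ | Divergence identity, variational formula, general convex bound | Jensen and Markov | (1) and Markov |
| Sub-Gaussian payoffs | Vershynin's lemma, cited | Auxiliary inequality, separate arguments for small and large $\lvert t\rvert$ | (1), integrated twice |
| Bounded payoffs | Hoeffding's and Maurer's lemmas, cited; a binomial sum | Hoeffding's chord argument | Hoeffding's chord argument |
| Part (c) | A third choice of $D$, with two cases | Common event | Common event |
| Coefficient of $\lambda/n$ in (a) | $K_\psi^2+\mu_\psi^2$ | $K_\psi^2+\mu_\psi^2$ | $(K_\psi^2+\mu_\psi^2)/2$, or $K_\psi^2/2$ |

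The gain over the shortest earlier route is in the second row. Written in full, that route must prove $e^x\le x+e^{x^2}$, apply it for $|t|\le1$, and give a second argument based on $2tz\le t^2+z^2$ for $|t|>1$. Here one substitution in an inequality already in use covers all $t$ and yields the optimal constant in Lemma 3. For bounded payoffs alone, our argument is shorter than that of PS but is classical, and we claim no novelty for it.

## 4 Conclusion

The training sample bounds and oracle inequality of PS follow from a tangent and a chord of the exponential function. The tangent gives both the change of measure and the sub-Gaussian estimate, and the chord handles bounded payoffs. For a given $\lambda$, all the upper bounds in Theorem 5 hold on a single event, so combining them requires no further argument.

## 5 Appendix of Proofs

### 5.1 Proofs for Section 2

**Proof of Lemma 1.**

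Part (a). Let $g=d\rho/d\pi$. With $u=g$ and $v=W+1$, inequality (1) reads

$$gW\le g\log g+e^W-g.$$

Both sides have $\pi$-integrable negative parts, because $W$ and $g\log g$ are bounded below. Integration gives $\rho[W]\le D_{\rm KL}(\rho,\pi)+\pi[e^W]-1\le D_{\rm KL}(\rho,\pi)$.

Part (b). By Tonelli's theorem, $E\pi[e^W]\le1$. By Markov's inequality, the event $\{\epsilon\,\pi[e^W]\le1\}$ has probability at least $1-\epsilon$. On this event, apply (a) to $W+\log\epsilon$. ■

### 5.2 Proofs for Section 3

**Proof of Theorem 2.** Take $W=\lambda D(R,R_n)-f(\lambda,n)$. It is bounded below in $\theta$, since $(R,R_n)$ is bounded and a finite convex function on a convex subset of $\mathbb R^2$ has an affine minorant. Apply Lemma 1(b), followed by Jensen's inequality $D(\rho[R],\rho[R_n])\le\rho[D(R,R_n)]$. ■

**Proof of Lemma 3.** Since $Ee^{Z^2}<\infty$, the function $M(t)=Ee^{tZ}$ is finite on $\mathbb R$ and may be differentiated under the expectation. Put $u=e^{tZ}$ and $v=Z^2$ in (1) and take expectations:

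$$M''(t)-tM'(t)=E\left[e^{tZ}(Z^2-tZ)\right]\le Ee^{Z^2-1}\le1. \tag{3}$$

Hence $\big(e^{-t^2/2}M'(t)\big)'\le e^{-t^2/2}\le1$. Since $M'(0)=0$, it follows that $M'(t)\le te^{t^2/2}$ for $t\ge0$. Since $M(0)=1$, a second integration gives $M(t)\le e^{t^2/2}$. For negative $t$, replace $Z$ by $-Z$. ■

**Proof of Lemma 4.** Write $\ell=\ell(\theta,Y,X)$ and $R=R(\theta)$.

Part (a). We center the loss as PS do. Let $\sigma^2=K_\psi^2+\mu_\psi^2$ and $Z=(\ell-R)/\sigma$. Since $\ell$ and $R$ are nonnegative,

$$(\ell-R)^2\le\ell^2+R^2\le\psi(X,Y)^2+\mu_\psi^2.$$

Assumption 2 with $\tau=1/\sigma\le1/K_\psi$ therefore gives $Ee^{Z^2}\le\exp\{(K_\psi^2+\mu_\psi^2)/\sigma^2\}=e$. Apply Lemma 3 at the point $\sigma t$.

Part (b). This is the argument of Hoeffding (1963). Let $B=2U_{\max}$. On $[0,B]$ the function $z\mapsto e^{tz}$ lies below its chord, so

$$e^{t\ell}\le1+\frac\ell B\left(e^{Bt}-1\right).$$

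Taking expectations and logarithms gives the first claim. For the second, set $q=re^{Bt}/(B-r+re^{Bt})\in[0,1]$. Then

$$\partial_tG=Bq,\qquad \partial_t^2G=B^2q(1-q)\le B^2/4=U_{\max}^2.$$

As $G(0,r)=0$ and $\partial_tG(0,r)=r$, Taylor's theorem completes the proof. ■

**Proof of Theorem 5.** Let $t=-s\lambda/n$ and $W=n(tR_n-\Lambda_t)$. By Lemma 4(a), $W$ is bounded below in $\theta$. By independence, $Ee^{W(\theta)}=1$ for every $\theta$. Let $\mathcal E_s(\epsilon)$ be the event given by Lemma 1(b). On this event, after division by $\lambda$,

$$\rho\left[-\frac n\lambda\Lambda_t\right]\le s\,\rho[R_n]+C_\epsilon(\rho)\quad\text{for all }\rho\in\mathcal P_\pi(\Theta). \tag{4}$$

Part (a). For either choice of $\sigma^2$, Lemma 4 gives $-(n/\lambda)\Lambda_t\ge sR-\lambda\sigma^2/(2n)$. Substitute this in (4).

Part (b). For $s=1$, Lemma 4(b) gives $-(n/\lambda)\Lambda_t\ge\mathcal F(R)$. By Jensen's inequality and (4),

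$$\mathcal F(\rho[R])\le\rho[\mathcal F(R)]\le\rho[R_n]+C_\epsilon(\rho).$$

Apply $\mathcal F^{-1}$.

Part (c). Both bounds have just been proved on $\mathcal E_1(\epsilon)$. ■

**Proof of Theorem 6.** Parts (a) and (d) are Theorem 5 with $\rho=\hat\rho_\lambda$. Part (b) holds on $\mathcal E=\mathcal E_1(\epsilon/2)\cap\mathcal E_{-1}(\epsilon/2)$, which has probability at least $1-\epsilon$.

Part (c). For bounded measurable $A$, Lemma 1(a) with $W=-A-\log\pi[e^{-A}]$ gives

$$\rho[A]+D_{\rm KL}(\rho,\pi)\ge-\log\pi[e^{-A}].$$

Equality holds when $d\rho/d\pi=e^W$, because then $D_{\rm KL}(\rho,\pi)=\rho[W]$. Taking $A=\lambda R/2$ shows that the minimum in (c) is attained. Taking $A=\lambda R_n$ shows that $\hat\rho_\lambda$ minimizes $\rho[R_n]+C_{\epsilon/2}(\rho)$. Thus on $\mathcal E$, for every $\rho\in\mathcal P_\pi(\Theta)$,

$$\begin{aligned}
\hat\rho_\lambda[R]&\le\hat\rho_\lambda[R_n]+C_{\epsilon/2}(\hat\rho_\lambda)+\frac{\lambda\sigma^2}{2n}\\
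&\le\rho[R_n]+C_{\epsilon/2}(\rho)+\frac{\lambda\sigma^2}{2n}\\
&\le\rho[R]+2C_{\epsilon/2}(\rho)+\frac{\lambda\sigma^2}n.
\end{aligned}$$

The first and last steps are Theorem 5(a) with $s=1$ and $s=-1$. Minimize over $\rho$. ■

**Proof of Remark 1.** Let $Z=\ell(\theta,Y,X)/K_\psi\ge0$, $m=EZ$, and $M(t)=Ee^{tZ}$. Assumption 2 gives $Ee^{Z^2}\le e$. Inequality (3) did not use centering, so it still holds.

For $t\ge0$, the integrating factor $e^{-t^2/2}$ gives

$$M'(t)\le(m+t)e^{t^2/2}\le(m+t)e^{mt+t^2/2},$$

and hence $M(t)\le e^{mt+t^2/2}$. For $t\le0$ we have $tM'(t)\le0$, so $M''(t)\le1$ and $M(t)\le1+mt+t^2/2\le e^{mt+t^2/2}$.

Thus Lemma 4(a) holds with $K_\psi^2$ in place of $K_\psi^2+\mu_\psi^2$, and the later proofs are unchanged. ■

**Proof of Remark 2.** It suffices to show that $\mathcal F^{-1}(y)\le y+\lambda U_{\max}^2/(2n)$ for $y\ge0$. The function $\mathcal F^{-1}$ is increasing and concave, and it fixes $0$ and $2U_{\max}$. For $y\ge2U_{\max}$, concavity gives $\mathcal F^{-1}(y)\le y$. For $0\le y\le2U_{\max}$, the point $r=\mathcal F^{-1}(y)$ lies in $[0,2U_{\max}]$, and Lemma 4(b) gives $y=\mathcal F(r)\ge r-\lambda U_{\max}^2/(2n)$. ■

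## References

Alquier, P. (2024). User-friendly introduction to PAC-Bayes bounds. *Foundations and Trends in Machine Learning*, 17(2):174–303.

Bolley, F. and Villani, C. (2005). Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Annales de la Faculté des Sciences de Toulouse: Mathématiques*, 14(3):331–352.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series, volume 56.

Elliott, G. and Lieli, R. P. (2013). Predicting binary outcomes. *Journal of Econometrics*, 174(1):15–26.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

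Lan, G., Nemirovski, A., and Shapiro, A. (2012). Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming*, 134(2):425–458.

Leskelä, L. and Zhukov, M. (2025). Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter. *arXiv:2507.05928*.

Li, Y. (2024). A simple note on the basic properties of subgaussian random variables. *arXiv:2407.07348*.

Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22(54):1–14.

Maurer, A. (2004). A note on the PAC Bayesian theorem. *arXiv:cs/0411099*.

Pellatt, D. F. and Sun, Y. (n.d.). Binary forecast and decision rules via PAC Bayesian model aggregation. Manuscript, Department of Economics, University of California, San Diego.

van Erven, T. (2014). PAC-Bayes mini-tutorial: A continuous union bound. *arXiv:1405.1580*.

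Vershynin, R. (2018). *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 52(4):1307–1321.
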